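# Stein Formulas of Every Order and a Hanson–Wright Inequality for Sobolev Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a standard normal vector $z$, the variable $\delta f=z^\top f(z)-\operatorname{div}f(z)$ is centered, and the Second Order Stein formula of Bellec and Zhang gives its variance in terms of $f$ and $\nabla f$. This paper treats the higher moments, again using first derivatives only. For every real $p\ge2$ and every $f$ in the Gaussian Sobolev space $W^{1,p}$, we prove
$$\|\delta f\|_p\le \sqrt{p-1}\,\|\mathbb Ef\|+C\Big(\sqrt p\,\big\|\|\nabla f\|_F\big\|_p+p\,\big\|\|\nabla f\|_{\rm op}\big\|_p\Big)$$
with an absolute constant $C$. All three terms are of optimal order. The best previous bound, due to Chen, Chewi, Lu and Zhang, has the factor $p$ in front of the Frobenius norm and can be larger by a factor of order $\sqrt p$. The proof starts from an exact Stein formula of order $k$. For even $p$ it gives explicit constants and involves $\nabla f$ only through its eigenvalues.

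The consequences include (1) a dimension-free bound for some non-Gaussian product measures, among them Student's; (2) moment bounds for Stein's Unbiased Risk Estimate (SURE) and for the empirical degrees of freedom; and (3) an oracle inequality for SURE-tuning that is logarithmic in the number of candidates and needs no Lipschitz condition.

## 1. Introduction

### 1.1. The first two Stein formulas

Let $z\sim N(0,I_n)$. For a weakly differentiable $f:\mathbb R^n\to\mathbb R^n$, put
$$\delta f=z^\top f(z)-\operatorname{div}f(z).$$
Stein [St] showed that $\mathbb E\,\delta f=0$. The main theorem of Bellec and Zhang [BZ, Theorem 2.1] is the identity
$$\mathbb E(\delta f)^2=\mathbb E\big[\|f\|^2+\operatorname{tr}\{(\nabla f)^2\}\big],\tag{1.1}$$
valid whenever $f$ and $\nabla f$ are square integrable. We ask what replaces (1.1) when they are $p$-integrable. The answer involves
$$F_p(f)=\big(\mathbb E\|\nabla f\|_F^p\big)^{1/p},\qquad \Lambda_p(f)=\big(\mathbb E\|\nabla f\|_{\rm op}^p\big)^{1/p},\qquad K_p(f)=\sqrt p\,F_p(f)+p\,\Lambda_p(f).$$

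### 1.2. Related work

In Malliavin calculus, $\delta f$ is the Skorokhod integral and (1.1) is the Skorokhod isometry. Meyer's inequality bounds $\|\delta f\|_p$ by $C_p(\|\mathbb Ef\|+F_p(f))$; see [Nu, Proposition 1.5.8]. Nguyen [Ng] obtained a version with constant $O(p^5)$. Recently Chen, Chewi, Lu and Zhang [CCLZ, Theorem 1.1] proved
$$\|\delta f\|_p\le\sqrt p\,\|\mathbb Ef\|+48\,p\,F_p(f),\qquad p\ge2,\tag{1.2}$$
and showed that the order $p$ cannot be lowered in an inequality of this form.

If $f(z)=Az$ with $A$ symmetric, the correct order of $\|\delta f\|_p$ is $\sqrt p\|A\|_F+p\|A\|_{\rm op}$, as in the Hanson–Wright inequality [HW]. Adamczak and Wolff [AW] give bounds of this shape for smooth functions of $z$ in terms of their Hessians. Applied to $\delta f$, those bounds require three derivatives of $f$.

Our starting point is the change of variables $x\mapsto x-tf(x)$, studied on Wiener space by Ramer [Ra] and by Üstünel and Zakai [UZ]. When $\nabla f$ is bounded, this map is invertible for small $t$, which leads to exponential estimates. A change of variables is also used for the bounded case in [CCLZ, Appendix B]. Privault [Pr1, Pr2] derived identities for all moments of $\delta f$ and for Hermite polynomials in $\delta f$. For general $f$, his identities contain derivatives of the traces $\operatorname{tr}\{(\nabla f)^j\}$.

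### 1.3. Motivations

The error of SURE has the form $\delta f$, and comparing $m$ estimators calls for moments of order $p\approx\log m$. In high dimensions, $\|\nabla f\|_F$ is often of order $\sqrt n$ while $\|\nabla f\|_{\rm op}$ is typically of order one. Then (1.2) gives $p\sqrt n$, where the linear case suggests $\sqrt{pn}+p$.

Exponential estimates cannot close this gap in general. The gradient of the James–Stein estimator, for example, is unbounded and has only finitely many moments. One therefore wants an inequality that, like (1.1), assumes only the integrability of its right-hand side.

### 1.4. Contributions

The main result, Theorem 2.4, is that
$$\|\delta f\|_p\le\sqrt{p-1}\,\|\mathbb Ef\|+CK_p(f)\qquad\text{for all }p\ge2\text{ and }f\in W^{1,p}.$$
Since $\Lambda_p\le F_p$, it contains (1.2) up to the absolute constant. It also contains the Gaussian Hanson–Wright inequality.

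- Section 2.1 gives a Stein formula of each order $k$, with (1.1) as the case $k=2$. For smooth compactly supported $f$ it is the Taylor expansion of Ramer's identity. Unlike that identity, each coefficient extends to a whole Sobolev space.
- Section 2.2 deduces a bound on even moments in terms of the eigenvalues of $\nabla f$.
- Section 2.3 treats all real $p\ge2$, gives the $L_p$ form of the variance bound in [BZ, Theorem 2.2], and proves optimality.
- Section 2.4 considers non-Gaussian noise, and Section 3 contains the statistical applications.

The eigenvalue form is proved for even exponents only, and the range $p<2$ is not considered.

### 1.5. Notation

The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. For a random scalar or vector $X$, we write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The matrix $\nabla f$ has columns $\nabla f_1,\dots,\nabla f_n$, and the argument $z$ is usually omitted. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

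The space $W^{1,p}$ consists of the weakly differentiable functions, scalar or vector valued, that lie in Gaussian $L_p$ together with their gradients. We use two classical facts for $p\ge2$ [Bo, Chapter 5], [Nu, Section 1.5]. Polynomials are dense in $L_p$ and in $W^{1,p}$, and so is $C_0^\infty$. The map $\delta:W^{1,p}\to L_p$ is continuous; no bound on its norm is used.

## 2. Mathematical results

### 2.1. A Stein formula of order $k$

For a real sequence $c=(c_2,c_3,\dots)$, define polynomials $H_k$ by the formal expansion
$$\exp\Big(tx-\sum_{j\ge2}\frac{c_jt^j}{j}\Big)=\sum_{k\ge0}H_k(x;c)\frac{t^k}{k!}.\tag{2.1}$$
Thus $H_0=1$, $H_1=x$, and
$$H_2=x^2-c_2,\qquad H_3=x^3-3c_2x-2c_3,\qquad H_4=x^4-6c_2x^2-8c_3x+3c_2^2-6c_4.$$
To a vector field $f$ we attach the random coefficients
$$c_2(f)=\|f\|^2+\operatorname{tr}\{(\nabla f)^2\},\qquad c_j(f)=\operatorname{tr}\{(\nabla f)^j\}\quad(j\ge3).$$

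**Theorem 2.1.** *For every integer $k\ge2$ and every vector field $f\in W^{1,k}$,*
$$\mathbb E\,H_k\big(\delta f;c(f)\big)=0.\tag{2.2}$$

*Proof.* First let $f\in C_0^\infty$. For small $|t|$, the map $x\mapsto x-tf(x)$ is a diffeomorphism of $\mathbb R^n$ with positive Jacobian determinant. Changing variables in the integral of the normal density gives
$$1=\mathbb E\Big[\exp\big(tz^\top f-t^2\|f\|^2/2\big)\det(I_n-t\nabla f)\Big].\tag{2.3}$$
Since $\log\det(I_n-tA)=-\sum_{j\ge1}t^j\operatorname{tr}(A^j)/j$ for small $|t|$, the integrand is (2.1) with $x=\delta f$ and $c=c(f)$. It is smooth in $(t,z)$ and equals one outside the support of $f$. Differentiating $k$ times at $t=0$ gives (2.2).

The variable $H_k(\delta f;c(f))$ is a homogeneous polynomial of degree $k$ in $\delta f$ and the entries of $f$ and $\nabla f$. By Hölder's inequality its expectation is continuous on $W^{1,k}$, so density completes the proof. ∎

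### 2.2. Even moments and the spectrum of the gradient

Applying Hölder's inequality to each term of (2.2) loses too much, because the term $\binom k2c_2x^{k-2}$ alone produces a factor $k$ in front of $|c_2|^{1/2}$. We instead find a region where $H_k$ is large and positive. The model for this step is the role of the zeros of Hermite polynomials in moment inequalities for Itô integrals [Da].

**Lemma 2.2.** *Let $k\ge2$ be even. Let $X,v,\rho,c_2,\dots,c_k$ be random variables with $X,v\in L_k$, $0\le\rho\le v$ and $|c_j|\le v^2\rho^{j-2}$. If $\mathbb EH_k(X;c)=0$, then*
$$\|X\|_k\le5\sqrt{k-1}\,\|v\|_k+(k-1)\|\rho\|_k.\tag{2.4}$$

*Proof.* If $k=2$, then $\mathbb EX^2=\mathbb Ec_2\le\mathbb Ev^2$. Let $k\ge4$, and put $a=\sqrt{k-1}\,v$ and $b=(k-1)\rho$. We claim that for every real $x$,
$$(|x|-a)_+^k\le H_k(x;c)+2(5a/2+b)^k.\tag{2.5}$$
If $a=0$, then $H_k=x^k$ and this is clear. Assume $a>0$. Differentiating (2.1) in $t$ gives
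$$H_{l+1}=xH_l-\sum_{j=1}^l\frac{l!}{(l-j)!}\,c_{j+1}H_{l-j}.$$
Hence, for $0\le l\le k-1$,
$$|H_{l+1}-xH_l|\le\sum_{j=1}^la^2b^{j-1}|H_{l-j}|.\tag{2.6}$$

Suppose first that $|x|\ge2a+b$, and let $s=|x|-a\ge a+b$. We show by induction that $H_{l+1}$ has the sign of $xH_l$ and that $|H_{l+1}|\ge s|H_l|$. The induction hypothesis gives $|H_{l-j}|\le s^{-j}|H_l|$. The right side of (2.6) is then at most $a^2|H_l|/(s-b)\le a|H_l|$, which proves the induction step. As $k$ is even, $H_k\ge s^k$, and (2.5) holds.

Suppose next that $|x|<2a+b$, and let $s=5a/2+b$. Then $|H_l|\le s^l$ for all $l\le k$, by induction, because (2.6) gives
$$|H_{l+1}|\le s^l\Big(|x|+\frac{a^2}{s-b}\Big)\le s^l\Big(2a+b+\frac{2a}5\Big)\le s^{l+1}.$$
Also $(|x|-a)_+\le s$, so (2.5) holds again.

Taking expectations in (2.5) at $x=X$ and using $2^{1/k}\le1+1/k$, we get
$$\|X\|_k\le\|a\|_k+(1+1/k)\big(\tfrac52\|a\|_k+\|b\|_k\big).$$
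Finally, $b/k\le a\sqrt{k-1}/k\le a/2$ and $1+\frac54\cdot\frac52+\frac12<5$. ∎

**Theorem 2.3.** *Let $k\ge2$ be even and $f\in W^{1,k}$. Let $\lambda_1,\dots,\lambda_n\in\mathbb C$ be the eigenvalues of $\nabla f(z)$, counted with multiplicity. Then*
$$\|\delta f\|_k\le5\sqrt{k-1}\,\Big\|\Big(\|f\|^2+\sum_i|\lambda_i|^2\Big)^{1/2}\Big\|_k+(k-1)\Big\|\max_i|\lambda_i|\Big\|_k.\tag{2.7}$$

*Proof.* We have $\operatorname{tr}\{(\nabla f)^j\}=\sum_i\lambda_i^j$. Apply Theorem 2.1 and Lemma 2.2 with $v^2=\|f\|^2+\sum_i|\lambda_i|^2$ and $\rho=\max_i|\lambda_i|$. ∎

We always have $\max_i|\lambda_i|\le\|\nabla f\|_{\rm op}$ and, by Schur's inequality, $\sum_i|\lambda_i|^2\le\|\nabla f\|_F^2$. The eigenvalues can be much smaller than these norms. If each $f_i$ depends only on $z_1,\dots,z_{i-1}$, they all vanish, and (2.7) becomes a Burkholder inequality with the correct order $\sqrt k$.

### 2.3. Extension to all moments, and optimality

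**Theorem 2.4.** *There is an absolute constant $C$ such that the following hold for every $n\ge1$, every real $p\ge2$ and every vector field $f\in W^{1,p}$.*

*(i) We have*
$$\|\delta f\|_p\le\sqrt{p-1}\,\|\mathbb Ef\|+C\big\{\sqrt p\,F_p(f)+p\,\Lambda_p(f)\big\}.\tag{2.8}$$
*For even $p$, one can take $C=13$ in (2.8).*

*(ii) For every scalar $g\in W^{1,p}$,*
$$\|\delta f-(g-\mathbb Eg)\|_p\le\sqrt{p-1}\,\|f-\nabla g\|_p+CK_p(f).\tag{2.9}$$

The proof is in Appendices A and B. Its main difficulty is the passage from even to real $p$. Rounding $p$ up would require moments that $f$ need not have. Direct interpolation requires projecting matrix fields onto gradients, which costs a factor of order $p$. We recover this factor from the fact that $p$ lies within relative distance $2/p$ of an even integer.

By Markov's inequality, $|\delta f|$ exceeds $e$ times the right side of (2.8) with probability at most $e^{-p}$.

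The next proposition shows that (2.8) is sharp for all prescribed sizes of its three terms, and that the coefficient $k-1$ in (2.7) is asymptotically exact.

**Proposition 2.5.** *(i) Let $M\ge0$ and $F\ge\Lambda>0$. There are an integer $n$ and a vector field $f$ with $\|\mathbb Ef\|=M$, $\|\nabla f\|_F\le F$ and $\|\nabla f\|_{\rm op}=\Lambda$ such that, for all $p\ge2$,*
$$\|\delta f\|_p\gtrsim\sqrt p\,M+\sqrt p\,F+p\Lambda.$$

*(ii) Suppose that (2.7) holds for $n=1$ with coefficients $\alpha,\beta\ge0$ in place of $5\sqrt{k-1}$ and $k-1$. Then $\alpha\gtrsim\sqrt k$ and $\alpha+\beta\ge k-1$.*

*Proof.* (i) Take $r=\lfloor F^2/\Lambda^2\rfloor$, $n=r+1$ and $f(z)=(\Lambda z_1,\dots,\Lambda z_r,M)$. Then $\delta f=\Lambda Q+Mz_n$, where $Q=\sum_{i\le r}(z_i^2-1)$. The two summands are independent and centered, so $\|\delta f\|_p$ is at least the $L_p$ norm of each. If $\xi$ is an independent copy of $z$, then
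$$\|Q\|_p\ge\frac12\Big\|\sum_{i\le r}(z_i^2-\xi_i^2)\Big\|_p=\Big\|\sum_{i\le r}z_i\xi_i\Big\|_p\ge\|z_1\|_p\max\{\sqrt r,\|z_1\|_p\}.$$
It remains to use $\|z_1\|_p\gtrsim\sqrt p$ and $r\ge F^2/(2\Lambda^2)$.

(ii) A constant $f$ gives the first claim. For the second, take $f(z)=e^{\theta z^2/2}$ with $0<\theta<1/k$. Then $\delta f=(1/\theta-1)f'$ and
$$\|f'\|_k/\|f\|_k=\theta(1-k\theta)^{-1/2}\|z\|_k.$$
Divide the assumed inequality by $\|f'\|_k$ and let $\theta\uparrow1/k$. ∎

### 2.4. Non-Gaussian distributions

The argument for even moments uses no Poincaré inequality, and it applies to some heavy-tailed noise.

**Proposition 2.6.** *Let $z$ have independent coordinates with densities $e^{-\psi_i}$, where each $\psi_i$ is smooth. Suppose that, for some $0\le\kappa\le\tau$,*
$$|\psi_i^{(j)}|\le(j-1)!\,\tau^2\kappa^{j-2}\qquad\text{for all }i\text{ and all }j\ge2.$$
*Then (2.4) holds for every vector field $f\in C_0^\infty$ and every even $k\ge2$, with*
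$$X=\sum_i\psi_i'(z_i)f_i-\operatorname{div}f,\qquad v^2=\tau^2\|f\|^2+\sum_i|\lambda_i|^2,\qquad\rho=\max_i\max\{\kappa|f_i|,|\lambda_i|\}.$$

*Proof.* Let $\psi(x)=\sum_i\psi_i(x_i)$. The change of variables behind (2.3) now gives
$$\mathbb E\big[e^{\psi(z)-\psi(z-tf)}\det(I_n-t\nabla f)\big]=1.$$
Differentiating $k$ times at $t=0$ yields $\mathbb EH_k(X;c)=0$, where
$$c_j=\sum_i\lambda_i^j+\frac{(-1)^j}{(j-1)!}\sum_i\psi_i^{(j)}(z_i)f_i^j.$$
These coefficients satisfy $|c_j|\le v^2\rho^{j-2}$, and $\rho\le v$. So Lemma 2.2 applies. ∎

For Student's distribution with $\nu>0$ degrees of freedom, $\psi_i'(x)=(\nu+1)\operatorname{Re}\{(x+\mathrm i\sqrt\nu)^{-1}\}$. The assumption therefore holds with $\tau^2=1+1/\nu$ and $\kappa=\nu^{-1/2}$. This includes Cauchy noise.

## 3. Statistical applications

We observe $y=\mu+z$ with $z\sim N(0,I_n)$. Any known noise level reduces to this case by scaling. For a weakly differentiable estimator $\hat\mu$, write
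$$\widehat{\rm df}=\operatorname{div}\hat\mu(y),\qquad {\rm SURE}=\|y-\hat\mu\|^2+2\,\widehat{\rm df}-n,\qquad h(z)=\hat\mu(\mu+z)-\mu.$$
Expanding the square gives
$${\rm SURE}-\|h\|^2-(\|z\|^2-n)=-2\,\delta h.\tag{3.1}$$

### 3.1. Moments of SURE and of the degrees of freedom

The second moments of the three variables below are bounded in [BZ].

**Corollary 3.1.** *Let $p\ge2$ and $h\in W^{1,p}$. Then*
$$\big\|{\rm SURE}-\|h\|^2-(\|z\|^2-n)\big\|_p\le2\sqrt{p-1}\,\|\mathbb Eh\|+CK_p(h).$$
*If $\|h\|^2\in W^{1,p}$, then*
$$\big\|{\rm SURE}-\mathbb E\|h\|^2-(\|z\|^2-n)\big\|_p\le2\sqrt{p-1}\,\|(I_n-\nabla h)h\|_p+CK_p(h).$$
*If $(\nabla h)z\in L_p$, then*
$$\big\|\widehat{\rm df}-\mathbb E\,\widehat{\rm df}\big\|_p\le\sqrt{p-1}\,\|(\nabla h)z\|_p+CK_p(h).$$

*Proof.* The first bound follows from (3.1) and (2.8). The second follows from (3.1) and (2.9) with $g=\|h\|^2/2$. For the third, use (2.9) with $g=z^\top h=\delta h+\operatorname{div}h\in L_p$, whose gradient is $h+(\nabla h)z$. ∎

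### 3.2. SURE-tuning without a Lipschitz condition

Let $\hat\mu^{(1)},\dots,\hat\mu^{(m)}$ be weakly differentiable estimators, and let $\tilde\mu$ be one with the smallest SURE. We regard $f_{jl}=\hat\mu^{(j)}-\hat\mu^{(l)}$ as a function of $z$.

**Theorem 3.2.** *Let $\alpha\in(0,1)$ and $p=\max\{2,\log(m^2/\alpha)\}$. Suppose that $f_{jl}\in W^{1,p}$, $F_p(f_{jl})^2\le s$ and $\Lambda_p(f_{jl})\le L$ for all $j,l$. Then, with probability at least $1-\alpha$,*
$$\|\tilde\mu-\mu\|\le\min_j\|\hat\mu^{(j)}-\mu\|+C\Big\{(sp)^{1/4}+\sqrt{(1+L)p}\Big\}.\tag{3.2}$$

The proof is in Appendix C. The corresponding bound in [BZ, Section 3.3] assumes that all candidates are Lipschitz, and has $m/\alpha$ where (3.2) has $p$. In place of $s$ it uses the expectations $\mathbb E\operatorname{tr}\{(\nabla f_{jl})^2\}$, which are at most $s$. Barnhard [Ba] studies SURE selection among smooth nonlinear maps under other regularity conditions.

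As an example, consider James–Stein shrinkage towards $m$ fixed targets:
$$\hat\mu^{(j)}=y-(n-2)\frac{y-b_j}{\|y-b_j\|^2}.$$
The matrix $I_n-\nabla\hat\mu^{(j)}$ is $(n-2)/\|y-b_j\|^2$ times a reflection, so no candidate is Lipschitz. The variable $\|y-b_j\|^2$ stochastically dominates $\chi^2_n$, and $\mathbb E(\chi_n^2)^{-q}\le(n-2q)^{-q}$ for integers $1\le q<n/2$.

If $\lceil p\rceil\le n/4$, we may therefore take $L=4$ and $s=16n$. The remainder in (3.2) is then $C(np)^{1/4}$, uniformly in $\mu$ and in the targets. For fixed $\alpha$, it is $o(\sqrt n)$ whenever $\log m=o(n)$. The same argument based on (1.2) gives the remainder $Cn^{1/4}\sqrt p$, which requires $\log m=o(\sqrt n)$.

## Appendix A. Preliminaries and the projection onto gradients

### A.1. Gaussian averages

For a real or complex matrix $A$ and $q\ge2$, put
$$N_q(A)=\sqrt q\,\|A\|_F+q\|A\|_{\rm op}.$$
Let $\xi\sim N(0,I_n)$ be independent of $z$. For a fixed real $A$,
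$$\sqrt q\,\|A\xi\|_q\le N_q(A)\lesssim\sqrt q\,\|A\xi\|_q.\tag{A.1}$$
Indeed, Stein's formula for the field $\|A\xi\|^{q-2}A^\top A\xi$ gives
$$\mathbb E\|A\xi\|^q\le\big\{\|A\|_F^2+(q-2)\|A\|_{\rm op}^2\big\}\,\mathbb E\|A\xi\|^{q-2},$$
and the first inequality follows by Jensen's inequality. The second follows from $\|A\xi\|_q\ge\max\{\|A\|_F,\|\xi_1\|_q\|A\|_{\rm op}\}$.

The Maurey–Pisier inequality [Pi, Theorem 2.2] states that $\|f-\mathbb Ef\|_q\le\frac\pi2\|(\nabla f)^\top\xi\|_q$. Together with (A.1) and density, it gives
$$\sqrt q\,\|f-\mathbb Ef\|_q\le\frac\pi2K_q(f),\qquad f\in W^{1,q}.\tag{A.2}$$

### A.2. Martingale representation

Let $\mathcal C_d$ be the span of the Hermite polynomials of total degree $d$ on $\mathbb R^n$. The operator $\mathcal N=\delta\nabla$ acts on $\mathcal C_d$ as multiplication by $d$. The gradient lowers the index $d$ by one, and $\delta$ raises it by one.

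Realize $z=B_1$ for a standard Brownian motion $B$ with filtration $(\mathcal F_t)$. For a polynomial $u$, write $u_t=\mathbb E[u(z)\mid\mathcal F_t]$, and use this notation entrywise for vectors and matrices. We have the standard identities
$$u_t=\mathbb Eu+\int_0^t(\nabla u)_r^\top dB_r,\qquad \mathbb E[u_t\mid z]=t^du\quad\text{if }u\in\mathcal C_d.\tag{A.3}$$
In particular, $\mathbb E[u_tw_t]=t^d\,\mathbb E[uw]$ for $u\in\mathcal C_d$ and any polynomial $w$.

We use two martingale inequalities, both for $q\ge2$.

- *Burkholder's inequality*, in the form proved in [Wa]. Let $M,M'$ be continuous $\mathbb R^n$-valued martingales with $M_0'=0$. If the difference $\langle M\rangle-\langle M'\rangle$ of their scalar quadratic variations is nondecreasing, then $\|M_1'\|_q\le(q-1)\|M_1\|_q$.
- *Zakai's inequality* [Za]. For a progressively measurable $\mathbb R^n$-valued process $\eta$, we have $\|\int_0^1\eta_t^\top dB_t\|_q^2\le(q-1)\int_0^1\|\eta_t\|_q^2\,dt$.

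### A.3. The projection

For a polynomial vector field $V$, let $\Pi V=\nabla\mathcal N^{-1}\delta V$, where $\mathcal N$ is inverted on centered polynomials. Then $\Pi\nabla u=\nabla u$. We let $\Pi$ act on matrix fields column by column, so that $\Pi\nabla f=\nabla f$.

The first part of the next lemma is a Gaussian counterpart of the martingale bounds for the Beurling–Ahlfors transform in $\mathbb R^n$ [BL].

**Lemma A.1.** *For $q\ge2$, every polynomial vector field $V$ and every polynomial $n\times n$ matrix field $A$,*
$$\|\Pi V\|_q\le q\|V\|_q,\qquad \|N_q(\Pi A)\|_q\lesssim q\,\|N_q(A)\|_q.$$

*Proof.* Suppose that the entries of $V$ lie in $\mathcal C_d$, and let $W$ be any polynomial vector field. The polarized form of (1.1) and then (A.3) give
$$
\begin{aligned}
\mathbb E[W^\top\Pi V]&=\frac{\mathbb E[\delta V\,\delta W]}{d+1}=\frac{\mathbb E[V^\top W+\operatorname{tr}(\nabla V\,\nabla W)]}{d+1}\\
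&=\int_0^1\mathbb E[V_t^\top W_t]\,dt+\int_0^1t\,\mathbb E\operatorname{tr}\{(\nabla V)_t(\nabla W)_t\}\,dt.
\end{aligned}
$$
By linearity, the first and last expressions agree for every polynomial $V$.

Put $M_t'=\int_0^tr(\nabla V)_r\,dB_r$. Since $dW_t=(\nabla W)_t^\top dB_t$, Itô's isometry shows that the last integral equals $\mathbb E[W^\top M_1']$. As $W$ is arbitrary,
$$\Pi V=\mathbb E\Big[\int_0^1V_t\,dt+M_1'\,\Big|\,z\Big].$$
A matrix and its transpose have the same Frobenius norm, so Burkholder's inequality applies to $M'$ and $M_t=V_t$. Hence $\|\Pi V\|_q\le\|V\|_q+(q-1)\|V\|_q$.

For each fixed $\xi$ we have $(\Pi A)\xi=\Pi(A\xi)$. Apply the first bound to $V=A\xi$, raise it to the power $q$, integrate over $\xi$, and use (A.1) conditionally on $z$. This gives the second bound. ∎

## Appendix B. Proof of Theorem 2.4

The following lemma lets us move from $p$ to a nearby even exponent. It is a quantitative instance of the stability principle in complex interpolation due to Šneĭberg [Sn]; see also [RW, IS].

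For $p\ge8$, define the even integers
$$k=2\lceil p/2\rceil,\qquad k_0=2\lceil p/4\rceil,\qquad k_1=2k.$$
They satisfy $p/2\le k_0\le3p/4$, $p\le k\le p+2$ and $k_1\le5p/2$.

**Lemma B.1.** *Let $p\ge8$, and let $\mathsf X,\mathsf Y$ be finite-dimensional complex normed spaces, with norms written $|\cdot|$. Let $T$ be a linear operator of norm at most $M$ from $L_q(\mathsf X)$ to $L_q(\mathsf Y)$ for $q=k_0$ and $q=k_1$. Let $A$ be $\mathsf X$-valued, with finite moments of all orders and $\|A\|_{L_p(\mathsf X)}=1$. Put $\tilde A=|A|^{p/k-1}A$. Then*
$$\Big|\,\|TA\|_{L_p(\mathsf Y)}-\|T\tilde A\|_{L_k(\mathsf Y)}\Big|\le\frac{6M}p.$$

*Proof.* Expressions of the form $|A|^\zeta A$ are set to zero where $A=0$. Fix $r\in\{p,k\}$, and let $\bar r$ be the other of the two exponents. Let $r'=r/(r-1)$, and let $\phi$ be a simple $\mathsf Y^*$-valued function of norm one in $L_{r'}$. On the strip $1/k_1\le\operatorname{Re}\theta\le1/k_0$, define
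$$A_\theta=|A|^{p\theta-1}A,\qquad\phi_\theta=|\phi|^{r'(1-\theta)-1}\phi,\qquad G(\theta)=\mathbb E\langle TA_\theta,\phi_\theta\rangle,$$
where the pairing is bilinear. Then $A_{1/p}=A$, $A_{1/k}=\tilde A$ and $\phi_{1/r}=\phi$.

Since $A$ has all moments, the map $\theta\mapsto A_\theta\in L_{k_1}(\mathsf X)$ is holomorphic for $\operatorname{Re}\theta>0$ and bounded on the strip. The same therefore holds for $G$. When $\operatorname{Re}\theta=1/q$, the functions $A_\theta$ and $\phi_\theta$ have norm one in $L_q$ and $L_{q'}$ respectively. Thus $|G|\le M$ on both boundary lines, and by the three-lines theorem $|G|\le M$ on the whole strip.

The segment $[1/k,1/p]$ has length at most $2/p^2$. Its distance from each boundary line is at least $1/(3p)$, so Cauchy's estimate gives $|G'|\le3pM$ on it. Consequently
$$|\mathbb E\langle TA_{1/r},\phi\rangle|\le|G(1/\bar r)|+\frac{6M}p\le\|TA_{1/\bar r}\|_{L_{\bar r}(\mathsf Y)}+\frac{6M}p.$$
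Take the supremum over $\phi$, for each of the two choices of $r$. ∎

*Proof of Theorem 2.4 (i).* We have $\delta f=z^\top\mathbb Ef+\delta(f-\mathbb Ef)$ and $\|z_1\|_p\le\sqrt{p-1}$. By density, it is enough to prove
$$\|\delta f\|_p\lesssim K_p(f)\qquad\text{for centered polynomial }f.\tag{B.1}$$

*Even exponents.* For even $q$, Theorem 2.3, Schur's inequality and (A.2) give
$$\|\delta f\|_q\le5\sqrt q\,\big\{\|f\|_q+F_q(f)\big\}+q\Lambda_q(f)\le(5+5\pi/2)K_q(f)\le13K_q(f).\tag{B.2}$$

*An operator on matrix fields.* For a polynomial matrix field $A$, let $f^A$ be the centered polynomial vector field with $\nabla f^A=\Pi A$, and put $SA=\delta f^A$. Then $S\nabla f=\delta f$ for centered polynomial $f$. Since $K_q(f^A)\le2\|N_q(\Pi A)\|_q$, inequality (B.2) and Lemma A.1 give
$$\|SA\|_q\lesssim\|N_q(\Pi A)\|_q\lesssim q\,\|N_q(A)\|_q\qquad\text{for even }q.\tag{B.3}$$
By density, $S$ and $\Pi$ extend to each such $L_q$, and (B.3) persists. The extensions are consistent, because each is a restriction of the one on $L_2$. Separating real and imaginary parts extends (B.3) to complex fields, at the cost of a factor two in each inequality.

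*The range $2\le p\le8$.* Here $N_p$ is comparable to the Frobenius norm. The Riesz–Thorin theorem, applied to $S$ between the exponents $2$ and $8$, gives (B.1).

*The range $p\ge8$.* Let $\mathsf X=\mathbb C^{n\times n}$ with the norm $N_p$. For $q\in\{k_0,k,k_1\}$, the norms $N_q$ and $N_p$ agree up to absolute factors. By (B.3), Lemma B.1 applies with $M\lesssim p$ both to $S$, with $\mathsf Y=\mathbb C$, and to $\Pi$, with $\mathsf Y=\mathsf X$. In each case the error $6M/p$ is bounded by an absolute constant.

We may assume $f\ne0$. Take $A=\nabla f$, normalized so that $\|N_p(A)\|_p=1$. Using in turn Lemma B.1 for $S$, the first inequality in (B.3) at $q=k$, and Lemma B.1 for $\Pi$, we find
$$\|\delta f\|_p=\|SA\|_p\lesssim\|S\tilde A\|_k+1\lesssim\|N_p(\Pi\tilde A)\|_k+1\lesssim\|N_p(\Pi A)\|_p+1=2.$$
The last equality holds because $\Pi A=A$. By homogeneity, $\|\delta f\|_p\lesssim\|N_p(\nabla f)\|_p\le K_p(f)$. ∎

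*Proof of Theorem 2.4 (ii).* By density, we may take $f$ and $g$ to be polynomials. Let $R=(1+\mathcal N)^{-1}$ act on each component. If the entries of $f$ lie in $\mathcal C_d$, then (A.3) gives, for every polynomial $u$,
$$\mathbb E\Big[u\int_0^1f_t^\top dB_t\Big]=\int_0^1\mathbb E[f_t^\top(\nabla u)_t]\,dt=\frac{\mathbb E[f^\top\nabla u]}{d+1}=\mathbb E[u\,\delta(Rf)].$$
By linearity and the first identity in (A.3), every polynomial $f$ therefore satisfies
$$\delta(Rf)-(g-\mathbb Eg)=\mathbb E\Big[\int_0^1(f-\nabla g)_t^\top dB_t\,\Big|\,z\Big].$$
By the inequalities of Jensen and Zakai, this variable has $L_p$ norm at most $\sqrt{p-1}\,\|f-\nabla g\|_p$.

It remains to bound $\delta(f-Rf)$. Checking on each $\mathcal C_d$ with (A.3) shows that
$$\nabla Rf=\int_0^1t\,\mathbb E[(\nabla f)_t\mid z]\,dt.$$
Hence $K_p(Rf)\le K_p(f)/2$ by Jensen's inequality. The field $f-Rf$ is centered, so (B.1) gives $\|\delta(f-Rf)\|_p\lesssim K_p(f)$. ∎

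## Appendix C. Proof of Theorem 3.2

Put $K=\sqrt{ps}+pL$ and fix $f=f_{jl}$. By (2.8), (A.2) and Markov's inequality, outside an event of probability at most $2e^{-p}$ we have
$$|\delta f|\le e\big(\sqrt p\,\|\mathbb Ef\|+CK\big)\qquad\text{and}\qquad\sqrt p\,\|f-\mathbb Ef\|\le e\pi K/2.$$
Take a union bound over the unordered pairs. With probability at least $1-m^2e^{-p}\ge1-\alpha$,
$$|\delta f_{jl}|\le e\sqrt p\,\|f_{jl}\|+C'K\qquad\text{for all }j,l,\tag{C.1}$$
where $C'$ is an absolute constant.

Write $\ell_i=\|\hat\mu^{(i)}-\mu\|$. Let $j$ be the selected index, let $l$ minimize $\ell_i$, and put $\Delta=\ell_j-\ell_l\ge0$. By (3.1), the choice of $j$ and (C.1),
$$\Delta(\ell_j+\ell_l)=\ell_j^2-\ell_l^2\le2\,\delta f_{jl}\le2e\sqrt p\,(\ell_j+\ell_l)+2C'K.$$
Since $\ell_j+\ell_l\ge\Delta$, this implies $(\Delta-2e\sqrt p)_+^2\le2C'K$, and (3.2) follows. ∎
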